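# What a Large Label Set Costs in Structured Prediction: Nearly Tight Minimax Rates for Lipschitz and Smooth Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Known generalization bounds for structured prediction with a nonconvex margin loss grow with the number $d$ of labels of a factor. We ask how much of this growth is necessary. We consider linear scores in a Euclidean ball, learners that return a member of that ball, and bounded monotone Lipschitz losses with an $\alpha$-Hölder derivative. Let $n$ be the sample size and $B$ the usual norm parameter. For $n\ge B^2$ and $B$ above a constant, the worst-case expected excess surrogate risk is

$$\min\Big\{(\log d)^{\frac{1-\alpha}{4}}\frac{B}{\sqrt n},\ \Big(\frac{B^2}{n}\Big)^{\frac{1+\alpha}{3+\alpha}}\Big\},$$

up to factors logarithmic in $n$ and in the number of factors. In the Lipschitz case ($\alpha=0$), the known $\sqrt{\log d}$ improves to a fourth root, and no learner does better. In the smooth case ($\alpha=1$), the label set costs nothing, even without convexity. We also construct smooth losses for which no learner has a label-free fast rate. The learner behind our upper bound is not computationally efficient.

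## 1 Introduction

Tagging, parsing and segmentation all require choosing one output among exponentially many. A learning guarantee for such tasks is informative only if it depends weakly on the number of labels.

Earlier work on this dependence falls into three groups.

- **Factor graph decomposition.** This approach [2] gives bounds that hold uniformly over the class. Li and Liu [1] and Mustafa et al. [3] reduced their label dependence from $\sqrt d$ to $\sqrt{\log d}$. For smooth losses, [1] also gives a fast rate with an additive term proportional to $(\log d)/n$.
- **Algorithm-specific analysis.** Label dependence disappears for separable data [4, 5] and, through stability, for convex losses [3]. The clipped losses of [1, 2] are not convex.
- **Lower bounds.** The constructions in [7, 8, 9] defeat uniform convergence or empirical risk minimization (ERM), but concern convex problems that other algorithms solve. The minimax bound of [6] concerns binary pairwise graphs and a VC-type dimension.

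Li and Liu remove $d$ only under a capacity assumption, and observe that the convexity needed for stability is restrictive for margin losses [1, Remark 7]. Three questions remain.

(1.) For a Lipschitz margin loss, is $\sqrt{\log d}$ the true cost of the label set, or only the cost of uniform convergence?

(2.) Can smoothness replace convexity in a label-free guarantee of order $1/\sqrt n$?

(3.) Can smoothness alone give a guarantee that is both label-free and fast?

We answer these questions for the surrogate risk and for learners that stay in the class. For (1), the cost is $(\log d)^{1/4}$ until it saturates. The answer to (2) is yes, up to logarithms in $n$. The answer to (3) is no. The first two answers are the endpoints of one pair of matching bounds.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Preliminaries

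**Notations.** We write $a_+=\max(a,0)$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Factor graphs and scoring function.** As in [1, 2], the score is $f_w(x,y)=\sum_h\langle w,\Psi_h(x,y_h)\rangle$, where $h$ runs over the factors and $w\in\mathbb R^N$. Each input has at most $s$ factors, and each factor has at most $d\ge2$ joint labels $y_h$.

If $\|\Psi_h\|\le r$ and $\|w\|\le\Lambda$, put $B=2sr\Lambda$. After rescaling we may assume

$$\|\Psi_h(x,y_h)\|\le \frac1{2s},\qquad w\in W=\{w:\|w\|\le B\}.$$

We call such a feature map a *$(B,s,d)$-model*. The dimension $N$ is arbitrary.

**Margin and loss function class.** For $z=(x,y)$, the margin is $\rho_w(z)=f_w(x,y)-\max_{y'\ne y}f_w(x,y')$. Given a loss $\ell$ and a distribution $P$, put

$$\ell_w(z)=\ell(\rho_w(z)),\qquad R(w)=\mathbb E_{z\sim P}\,\ell_w(z),\qquad R^*=\min_{w\in W}R(w).$$

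**Learning.** A *learner* knows the model and the loss, receives $n$ independent examples, and returns $\hat w\in W$. It may be randomized. We study the excess risk $\mathbb ER(\hat w)-R^*$, which is the quantity bounded with high probability in [1, Corollary 3].

## 3 Main Results

### 3.1 Hölder Smoothness Dependent Case

**Assumption 1 (with parameter $\alpha\in[0,1]$).** *The loss $\ell:\mathbb R\to[0,1]$ is nonincreasing and 1-Lipschitz. If $\alpha>0$, it is also differentiable, with $|\ell'(a)-\ell'(a')|\le|a-a'|^\alpha$.*

Other Lipschitz and Hölder constants are absorbed into $B$ by rescaling the margin. The following loss satisfies Assumption 1 and dominates the zero-one loss:

$$\ell^{(\alpha)}(a)=\begin{cases}1,&a\le0,\\ 1-\tfrac12a^{1+\alpha},&0\le a\le1,\\ \tfrac12(2-a)^{1+\alpha},&1\le a\le2,\\ 0,&a\ge2.\end{cases}$$

Here $\ell^{(0)}$ is the ramp loss with margin parameter 2, and $\ell^{(1)}$ is a smooth ramp. Define

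$$\mathcal E_\alpha(n,B,d)=\min\Big\{(\ln d)^{\frac{1-\alpha}{4}}\frac{B}{\sqrt n},\ \Big(\frac{B^2}{n}\Big)^{\frac{1+\alpha}{3+\alpha}}\Big\}.$$

**Theorem 1.** *Under Assumption 1, let $B\ge1$ and $n\ge2$. Every $(B,s,d)$-model has a learner such that, for all $P$,*

$$\mathbb ER(\hat w)-R^*\le C\,(\ln n)^{3/2}\,\mathcal E_\alpha(n,B,sd).$$

**Theorem 2.** *Let $\alpha\in[0,1]$, $\ell=\ell^{(\alpha)}$, $B\ge1000$, $n\ge B^2$, $s\ge1$ and $d\ge2$. There is a $(B,s,d)$-model in which every learner satisfies, for some $P$,*

$$\mathbb ER(\hat w)-R^*\ge c_\alpha\,\mathcal E_\alpha(n,B,d),$$

*where $c_\alpha>0$ depends only on $\alpha$.*

**Remark 1 [Sketch of Theorems 1 and 2.]** The two bounds differ by logarithmic factors in $n$ and $s$. The exponents have the following origin.

With $d=2^m$ labels, the margin can decode about $m$ bits hidden in $w$, provided $w$ is close to a codeword. Under a convex loss, the learner escapes by averaging codewords. Under a nonconvex loss, ordinary binary examples can penalize averaging by about $p=m^{-(1+\alpha)/2}$. We can then hide $m$ bits in examples of total probability $p$, and learning them costs $\min\{p,\sqrt{pm/n}\}$. Theorem 1 shows that no other obstruction is worse by more than logarithmic factors.

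**Remark 2.** Theorem 2 concerns the surrogate risk and learners with values in $W$. It is not a lower bound for the zero-one risk or for predictors outside $W$. In its model all factors are attached to one variable with $d$ values. When $d=2^l$, this variable can be read as $l$ binary substructures.

### 3.2 Lipschitz Continuity Dependent Case

**Corollary 1.** *Let $\alpha=0$, $B\ge1000$ and $n\ge B^2$. Up to logarithmic factors in $n$ and $s$, the worst-case excess risk is*

$$\min\big\{(\ln d)^{1/4}B/\sqrt n,\ (B^2/n)^{1/3}\big\}.$$

*The lower bound holds for the ramp loss.*

**Remark 3.** Theorem 1 of [1] gives $B\sqrt{\ln(sd)/n}$ for ERM, up to logarithms in $n$. Corollary 1 halves the exponent of $\ln d$ and shows that it cannot be lowered further. In particular, the label-free $B/\sqrt n$ rate of [3] does not extend to nonconvex Lipschitz losses, whatever the learner.

**Application 1.** Consider the additive margin loss of [1, 2], with margin parameter $\rho\le B$ and a cost $L$ of maximum 1. It equals $\min\{1,(-\tilde\rho_w)_+\}$, where

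$$\tilde\rho_w(z)=\min_{y'\ne y}\big[(f_w(x,y)-f_w(x,y'))/\rho-L(y',y)\big].$$

The proof of Theorem 1 uses only the properties of the margin listed in (1) of Appendix A. After rescaling $w$, these hold for $\tilde\rho_w$. So Theorem 1 applies with $\alpha=0$ and $B/\rho$ in place of $B$.

### 3.3 Smoothness Dependent Case

**Corollary 2.** *Under Assumption 1 with $\alpha=1$, for $B\ge1$ and $n\ge2$, some learner has excess risk at most $CB(\ln n)^{3/2}/\sqrt n$, however large $d$ is.*

**Application 2.** Any factor graph may be regarded as a single factor. For the smooth ramp or the sigmoid loss, Corollary 2 therefore holds with $B=\max\{1,2\Lambda\sup\|\sum_h\Psi_h\|\}$. Neither the number of factors nor the number of labels appears.

**Remark 4.** Uniform convergence cannot give Corollary 2. For large $d$ and $B$, Appendix B constructs $I\asymp B^2\ln d$ examples on which $\ell^{(1)}$ takes every zero-one pattern. Under the uniform distribution on them, $R^*=0$, yet some ERM has risk at least $1/2$ when $n\le I/2$. This is Feldman's argument [8].

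For smooth losses, Theorem 2 of [1], which builds on [15], gives ERM a risk of at most $(1+\eta)R^*$ plus a term of order $B^2\ln(sd)/n$. This holds for each fixed $\eta>0$, up to logarithms in $n$. Corollary 2 offers the additive term $B/\sqrt n$ instead. For small $\eta$, the better of the two is optimal up to logarithms in $n$ and $s$.

**Theorem 3.** *Let $B\ge1000$, $s\ge1$ and $\min\{\log_2d,\sqrt n/B\}\ge2^{16}$. There are a loss satisfying Assumption 1 with $\alpha=1$ and a $(B,s,d)$-model in which every learner satisfies, for some $P$,*

$$\mathbb ER(\hat w)\ge(1+c)R^*+c\min\Big\{\frac{B^2\ln d}{n},\ \frac B{\sqrt n}\Big\}.$$

**Remark 5 [Sketch of Theorem 3.]** The factor $\ln d$ in the fast rate of [1] thus cannot be removed under smoothness and boundedness alone, even by changing the algorithm. The loss in Theorem 3 depends on the parameters. It is also small at margin zero, so it does not dominate the zero-one loss. The theorem leaves open whether a label-free fast rate exists for smooth losses that do.

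## 4 Conclusion

For norm-bounded linear structured prediction with monotone margin losses, we determined the minimax excess surrogate risk up to logarithms in $n$ and $s$. The cost of the label set falls from $(\log d)^{1/4}$ to nothing as the loss passes from Lipschitz to smooth, and it returns when a fast rate is required. Removing the factor $(\ln n)^{3/2}$ and settling the question in Remark 5 remain open.

## A Proof of Theorem 1

### A.1 Preliminaries

We assume $n\ge3$ and use two independent samples of size $n$. This changes only the constant $C$.

Put $D=sd$. For $z=(x,y)$, list the vectors $2s\Psi_h(x,y'_h)$ as $V_z$. There are at most $D$ of them, each of norm at most 1. Define the seminorm $\|w\|_z=\max_{v\in V_z}|\langle v,w\rangle|$. The margin is a minimum of linear functions, and

$$w\mapsto\rho_w(z)\text{ is concave},\qquad \|\nabla(w,z)\|\le1,\qquad|\rho_w(z)-\rho_{w'}(z)|\le\|w-w'\|_z.\tag{1}$$

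Here $\nabla(w,z)$ is the supergradient given by the first best competing label.

Put $\lambda=-\ell'$ if $\alpha>0$, and $\lambda=0$ if $\alpha=0$. Then $0\le\lambda\le1$, and

$$\ell(a)-\ell(a+\xi)\le\lambda(a)\xi+|\xi|^{1+\alpha}.\tag{2}$$

Let

$$\nu=\frac{B^2\ln n}{n},\qquad b=\frac{\ln(nD)}{\ln n},\qquad \epsilon=\min\big\{b^{\frac{1-\alpha}4}\nu^{\frac12},\ \nu^{\frac{1+\alpha}{3+\alpha}}\big\}.$$

Since $1\le b\le3\ln D$, it suffices to prove an excess risk of $O(\epsilon\ln n)$. This is trivial if $\nu>1$, so assume $\nu\le1$. Then $B/\sqrt n\le\epsilon\le1$.

A *scale* is a number $t>0$ with $\epsilon\le t^{1+\alpha}\le1$. To each scale attach $\delta=\min\{1,(t\sqrt b)^{1-\alpha}\}$. Then

$$\delta\ge t^{1-\alpha}\ge t,\qquad \nu\delta t^{\alpha-1}\le\nu\min\big\{\epsilon^{-\frac{1-\alpha}{1+\alpha}},\,b^{\frac{1-\alpha}2}\big\}\le\epsilon^2.\tag{3}$$

If $\delta<1$, then $t\sqrt b<1$ and hence $\delta\ge t\sqrt b$. With (3), this gives

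$$b\le\delta^2/t^2,\qquad \nu b/\delta\le\nu\delta/t^2\le\epsilon^2/t^{1+\alpha}\le\epsilon\qquad\text{when }\delta<1.\tag{4}$$

### A.2 Candidate predictors

Fix a scale $t$ and put $\eta=B^2/(8nt^{1+\alpha})$, so that $\eta\le t^{1+\alpha}/8\le t/8$. Let $z_1,\dots,z_n$ be the first sample, and let $\Pi$ be the projection onto $W$. Starting from $w_1=0$, write $a_i=\rho_{w_i}(z_i)$ and $\nabla_i=\nabla(w_i,z_i)$. At time $i$ one of three steps may be taken.

- A *gradient step*, $w_{i+1}=\Pi(w_i+\eta\lambda(a_i)\nabla_i)$, has cost 0.
- A *first correction*, $w_{i+1}=\Pi(w_i+kt\nabla_i)$, has cost $3\ln n$.
- A *second correction*, $w_{i+1}=\Pi(w_i+ktv)$ with $v\in V_{z_i}$, has cost $3\ln(nD)$.

Here $k$ is an integer with $0<|k|\le2B/t$, so it has at most $4\sqrt n$ possible values.

A *candidate* is a sequence of fewer than $n$ steps, and we identify it with its last iterate. Its length $\operatorname{len}$ is $3\ln n$ plus the costs of its steps. Summing over all candidates at this scale,

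$$\sum_ue^{-\operatorname{len}(u)}\le n^{-3}\cdot n\,(1+8n^{-5/2})^n\le e^2/n^2\le1.\tag{5}$$

The learner can list the candidates without knowing $P$. Let $w^*$ minimize $R$ over $W$, and write $Pf=\mathbb E_{z\sim P}f(z)$.

**Lemma 1.** *At each scale there is a random candidate $u$, independent of the second sample, such that*

$$\mathbb ER(u)-R^*\le8t^{1+\alpha},\qquad \mathbb EP(\ell_u-\ell_{w^*})^2\le26\,\delta t^{1+\alpha},\qquad \mathbb E\operatorname{len}(u)\le\frac{27B^2\ln n}{t^2}.$$

*If $\delta<1$, then also $\mathbb EP(\|u-w^*\|_z-\delta)_+\le8B^2/(n\delta)$.*

*Proof.* Put $\xi_i=\langle\nabla_i,w^*-w_i\rangle$ and $\chi_i=\|w^*-w_i\|_{z_i}$. Choose the steps as follows.

- If $\delta<1$ and $\chi_i>\delta$, make a second correction along a vector $v$ attaining $\chi_i$. Set $q_i=\chi_i$.
- Otherwise, if $|\xi_i|>t$, make a first correction, along $v=\nabla_i$. Set $q_i=|\xi_i|$.
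- Otherwise, take a gradient step and set $q_i=0$.

In a correction, let $kt$ be $\langle v,w^*-w_i\rangle$ rounded toward zero to a multiple of $t$. Since $q_i>t$, we have $q_i/2\le|k|t\le q_i$. A correction therefore reduces $\|w_i-w^*\|^2$ by at least $2|k|tq_i-k^2t^2\ge q_i^2/2$. A gradient step reduces it by at least $2\eta\lambda(a_i)\xi_i-\eta^2$. Writing $G$ for the set of times of gradient steps, we obtain

$$\tfrac12\sum_iq_i^2+2\eta\sum_{i\in G}\lambda(a_i)\xi_i\le B^2+n\eta^2.\tag{6}$$

Let $\Delta_i=\ell_{w_i}(z_i)-\ell_{w^*}(z_i)$ and $E_i=(-t-\Delta_i)_+$, so that $\Delta_i+E_i=\max(\Delta_i,-t)$. Concavity gives $\rho_{w^*}(z_i)\le a_i+\xi_i$. As $\ell$ is nonincreasing,

$$\Delta_i\le\ell(a_i)-\ell(a_i+\xi_i)\le|\xi_i|.$$

For $i\in G$, the middle expression is at least $-t$. So (2) gives $\Delta_i+E_i\le\lambda(a_i)\xi_i+t^{1+\alpha}$.

For $i\notin G$, we have $\Delta_i+E_i\le q_i\le q_i^2/t$, using (1) for second corrections.

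Insert both bounds into (6). Since $2\eta/t\le1/4$, $2\eta nt^{1+\alpha}=B^2/4$ and $n\eta^2\le B^2/64$, we get

$$\tfrac14\sum_iq_i^2+2\eta\sum_i(\Delta_i+E_i)\le2B^2.$$

The iterate $w_i$ lies in $W$ and is independent of $z_i$, so $\mathbb E\Delta_i\ge0$. Also $E_i\ge0$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of the samples, and set $u=w_\tau$. Then

$$\mathbb E\sum_iq_i^2\le8B^2,\qquad \mathbb E\Delta_\tau\le8t^{1+\alpha},\qquad \mathbb EE_\tau\le8t^{1+\alpha}.\tag{7}$$

This proves the first claim.

At a second correction, $|\Delta_i|\le q_i$. At every other step, $-t-E_i\le\Delta_i\le\max(t,q_i)$ and $E_i\le|\Delta_i|\le\min(1,\chi_i)\le\delta$. In all cases,

$$\Delta_i^2\le q_i^2+2t^2+2\delta E_i.$$

The second claim follows from (7), because $B^2/n\le t^2\le\delta t^{1+\alpha}$.

A first correction has $q_i^2>t^2$. A second correction has $q_i^2>\delta^2\ge bt^2$ by (4). Hence $\operatorname{len}(u)\le3\ln n\,(1+\sum_iq_i^2/t^2)$, which gives the third claim.

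Finally, if $\delta<1$, then $(\chi_i-\delta)_+\le q_i^2/\delta$. This gives the last claim. ∎

### A.3 A bound on large score differences

Let $P_n$ be the empirical measure of the second sample.

**Lemma 2.** *Let $0<\gamma_0<1/3$ and $\Gamma_w(z)=(\min\{1,\|w\|_z\}-3\gamma_0)_+$. Then*

$$\mathbb E\sup_{\|w\|\le2B}\big[P\Gamma_w-6P_n(\|w\|_z-\gamma_0)_+\big]\le\frac{27B^2\ln(2nD)}{\gamma_0n}.$$

*Proof.* Fix $\gamma>0$. Put $g_w(z)=\mathbf 1[\|w\|_z>2\gamma]$, $\sigma^2=\gamma^2/(2\ln(2nD))$ and $Q_w=\mathcal N(w,\sigma^2I)$. A Gaussian union bound shows that a draw from $Q_0$ has $\|\cdot\|_z>\gamma$ with probability at most $1/n$. Therefore

$$\mathbf 1[\|w\|_z>3\gamma]-\tfrac1n\le\mathbb E_{w'\sim Q_w}g_{w'}(z)\le\mathbf 1[\|w\|_z>\gamma]+\tfrac1n.$$

For an indicator $g$ we have $Pe^{-g}\le e^{-Pg/2}$, so $\mathbb E\exp(n(Pg/2-P_ng))\le1$. The Donsker–Varadhan inequality and Jensen's inequality now give

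$$\mathbb E\sup_w\big[n\,\mathbb E_{w'\sim Q_w}(Pg_{w'}/2-P_ng_{w'})-\mathrm{KL}(Q_w\|Q_0)\big]\le0.$$

For $\|w\|\le2B$, the divergence is at most $4B^2\ln(2nD)/\gamma^2$. Thus

$$\mathbb E\sup_{\|w\|\le 2B}\big[P(\|w\|_z>3\gamma)-2P_n(\|w\|_z>\gamma)\big]\le\frac{8B^2\ln(2nD)}{\gamma^2n}+\frac3n.$$

Integrate over $\gamma\in[\gamma_0,1/3]$ and multiply by 3. ∎

### A.4 Proof of Theorem 1

Let $J=\lfloor\log_2(1/\epsilon)\rfloor+1=O(\ln n)$. Define scales by $t_j^{1+\alpha}=2^{J-j}\epsilon$ for $1\le j\le J$, and let $\delta_j$ be attached to $t_j$. Then $\delta_1\ge t_1\ge t_1^{1+\alpha}>1/2$, and $\delta_j\le\delta_{j-1}\le2\delta_j$ for $j\ge2$. Put $\theta_j=\epsilon/(18\delta_jt_j^{1+\alpha})$.

A *chain* is a tuple $(u_1,\dots,u_J)$, where $u_j$ is a candidate at scale $t_j$. With the conventions $\ell_{u_0}=0$ and $\operatorname{len}(u_0)=0$, define $f_j=\ell_{u_j}-\ell_{u_{j-1}}$ and

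$$\operatorname{pen}_j=\theta_jP_nf_j^2+\frac{\operatorname{len}(u_j)+\operatorname{len}(u_{j-1})}{\theta_jn}+7\cdot\mathbf 1[9\delta_j<1]\,P_n\big(\|u_j-u_{j-1}\|_z-3\delta_j\big)_+.$$

The last term is absent for $j=1$. The learner minimizes $P_n\ell_{u_J}+\sum_j\operatorname{pen}_j$ over all chains and returns the last element of a minimizer.

*The penalties control the deviations.* Condition on the first sample, and let $\bar f_j$ be $f_j$ clipped to $[-9\delta_j,9\delta_j]$. Then $|\theta_j\bar f_j|\le1/2$. Since $e^{-a-a^2}\le1-a$ for $|a|\le1/2$,

$$\mathbb E\exp\big(n\theta_j[(P-P_n)\bar f_j-\theta_jP_n\bar f_j^2]\big)\le1.$$

Sum this over the pairs $(u_j,u_{j-1})$ with weights $e^{-\operatorname{len}(u_j)-\operatorname{len}(u_{j-1})}$. By (5) and Jensen's inequality,

$$\mathbb E\max\Big[(P-P_n)\bar f_j-\theta_jP_n\bar f_j^2-\frac{\operatorname{len}(u_j)+\operatorname{len}(u_{j-1})}{\theta_jn}\Big]\le0.$$

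If $9\delta_j\ge1$, then $\bar f_j=f_j$. Otherwise, (1) gives $|f_j-\bar f_j|\le\Gamma_{u_j-u_{j-1}}$ with $\gamma_0=3\delta_j$, so

$$(P-P_n)f_j\le(P-P_n)\bar f_j+(P+P_n)\Gamma_{u_j-u_{j-1}}.$$

Apply Lemma 2, whose right side is at most $18\nu b/\delta_j\le18\epsilon$ by (4). In both cases we obtain

$$\mathbb E\max\big[(P-P_n)f_j-\operatorname{pen}_j\big]\le18\epsilon.\tag{8}$$

*One chain has small penalties.* Take each $u_j$ from Lemma 1. We bound the three terms of $\mathbb E\operatorname{pen}_j$ in turn.

- We have $\mathbb EPf_j^2\le260\,\delta_jt_j^{1+\alpha}$. For $j\ge2$ this follows from Lemma 1, and for $j=1$ from $|f_1|\le1$. The first term is therefore $O(\epsilon)$.
- The second term is $O(\nu\delta_jt_j^{\alpha-1}/\epsilon)$, which is $O(\epsilon)$ by (3).
- If $9\delta_j<1$, then $\delta_{j-1}<1$ and $\delta_j+\delta_{j-1}\le3\delta_j$. The triangle inequality and Lemma 1 bound the third term by $O(B^2/(n\delta_j))$, which is $O(\epsilon)$ by (4).

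Moreover, $\mathbb EP_n\ell_{u_J}\le R^*+8\epsilon$. The expected minimum of the learner's criterion is thus at most $R^*+O(J\epsilon)$.

For every chain, $R(u_J)=P_n\ell_{u_J}+\sum_j(P-P_n)f_j$. Applying (8) to the minimizing chain gives $\mathbb ER(\hat w)\le R^*+O(J\epsilon)$. ∎

**Remark 6 [Sketch of proof techniques.]** Several ingredients have precedents. Perceptron steps were used for covering in [14], and correction times were enumerated in [10]. Candidates were built on one sample and selected on another in [11]. Chaining with description lengths appears in [12], and Lemma 2 is the Gaussian posterior argument of [13].

The additional ingredient is Lemma 1. It interleaves free gradient steps with paid corrections, and uses the optimality of $w^*$ to turn a one-sided bound into a second-moment bound.

## B Proof of Theorem 2

### B.1 Preliminaries

Let $A$ be a nonempty set of at most $d-1$ vectors of norm at most $1/2$. An example with margin $\min_{v\in A}\langle w,v\rangle$ can be realized in a $(B,s,d)$-model. Give the true label the feature 0 and the other labels the features $-v$, with repetitions if needed. Split each feature equally among $s$ factors attached to the same variable. Below we specify examples by their margins.

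**Lemma 3 (Assouad's argument).** *For $\tau\in\{\pm1\}^I$, let $P_\tau$ give the example $z_{i,\pm}$ probability $p(1\pm\zeta\tau_i)/(2I)$, where $\zeta=\frac18\min\{1,\sqrt{I/(np)}\}$. Let $P_\tau$ be otherwise independent of $\tau$, and write $R_\tau$ for its risk. Suppose there are points $w_\theta\in W$, for $\theta\in\{\pm1\}^I$, and a map $w\mapsto\theta(w)$ such that, for all $\tau$, $\theta$ and $w\in W$,*

$$R_\tau(w_\theta)=\text{const}+\frac p{2I}\sum_i(1-\zeta\tau_i\theta_i),\qquad R_\tau(w)\ge R_\tau(w_{\theta(w)}).$$

*Then every learner has excess risk at least $\frac1{32}\min\{p,\sqrt{pI/n}\}$ under some $P_\tau$.*

*Proof.* The excess risk of $w$ is at least $(p\zeta/I)\,\#\{i:\theta_i(w)\ne\tau_i\}$. Flipping $\tau_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $3np\zeta^2/I\le3/64$. By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $\tau$, each coordinate is therefore wrong with probability at least $1/4$. ∎

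### B.2 A general lower bound

**Proposition 1.** *Let $T=256$ and $B\ge1000$. Let $m\ge T^2$ be an integer with $2^m\le d$, and put $t=T/\sqrt m$. Let $\ell$ be nonincreasing, equal to 1 on $(-\infty,-4]$, and equal to 0 on $[4,\infty)$. Suppose that for some $\omega>0$ and $\gamma\in[0,1)$,*

$$\ell(-t)=\ell(0)=\ell(t)+\omega,\qquad \ell(a)\ge\ell(0)-\omega(a_+/t)^{1+\gamma}\quad\text{for all }a.\tag{9}$$

*Fix $\pi\in(0,1/3]$ and put $p=2^{-16}(1-\gamma)\pi\omega$. There is a $(B,s,d)$-model in which every learner satisfies, for some $P$,*

$$R^*\le\pi\ell(0)+p,\qquad \mathbb ER(\hat w)-R^*\ge c\min\{p,\ B\sqrt{pm/n}\}.$$

*Proof.* Let $K=\lfloor B^2/(8T^2)\rfloor\ge1$. We use features of norm at most 1 and the constraint $\|w\|^2\le2KT^2$. Multiplying the features by $\sqrt{2K}\,T/B\le1/2$ turns this into a $(B,s,d)$-model.

Split $w$ into $K$ blocks $w^1,\dots,w^K$. Write a generic block as $(w_0,u)\in\mathbb R\times\mathbb R^m$. For $\sigma\in\{\pm1\}^m$, define the vertex $v_\sigma=T(1,\sigma/\sqrt m)$, whose squared norm is $2T^2$.

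Let $\operatorname{dist}$ be the relative Hamming distance. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm1\}^m$ of distance at least $1/4$ with $2^{\lfloor m/6\rfloor}$ words. Index its words by messages in $\{\pm1\}^{\lfloor m/6\rfloor}$.

For a nonempty proper subset $A\subset\{\pm1\}^m$ and $\varrho\in[0,1/2]$, define the margin

$$\rho_{A,\varrho}(w_0,u)=\min_{\sigma\in A}\tfrac12\big[(1-2\varrho)w_0-\langle u,\sigma\rangle/\sqrt m\big].$$

This function is 1-Lipschitz, and

$$\rho_{A,\varrho}(v_\sigma)=T(\operatorname{dist}(\sigma,A)-\varrho).\tag{10}$$

*The distribution.* Choose a block uniformly. Then choose one of three kinds of examples on that block.

- With probability $\pi$, choose a *binary example*. Its margin is $w_0/\sqrt m$ with conditional probability $1/3$. Each of the $2m$ margins $\pm u_j$ has conditional probability $1/(3m)$.
- With probability $p$, choose a *test*. For message bit $i$, the test $z_{i,\pm}$ has margin $\rho_{A,1/8}$, where $A$ consists of the codewords whose $i$th message bit is $\mp1$. Over all blocks there are $I=K\lfloor m/6\rfloor\asymp B^2m$ pairs of tests. They have the probabilities given in Lemma 3.
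- With the remaining probability, which is at least $1/3$, choose the *guard*. Its margin is $\rho_{A_0,1/32}$, where $A_0=\{\sigma:\operatorname{dist}(\sigma,\mathcal C)\ge1/16\}$. This set is nonempty, as one sees by flipping $\lceil m/16\rceil$ coordinates of a codeword.

For $\theta\in\{\pm1\}^I$, let $w_\theta$ have as its blocks the vertices of the codewords with the messages in $\theta$. It satisfies the norm constraint. By (10), its guard losses are 0, and its loss on $z_{i,\pm}$ is $\mathbf 1[\theta_i\ne\pm1]$. By (9), its mean loss on binary examples is $F^*=\ell(0)-2\omega/3$. So $R_\tau(w_\theta)$ has the form required in Lemma 3, and $R^*\le\pi\ell(0)+p$.

*Binary examples pull each block toward a vertex.* For every real $a$,

$$a_+^{1+\gamma}\le(1-\gamma)a_++\gamma a^2\le1+\tfrac{1+\gamma}2(a^2-1)-\tfrac{1-\gamma}4(a-1)^2.\tag{11}$$

The first inequality follows from the concavity of $a^\gamma$. For the second, the middle expression equals

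$$1+\tfrac{1+\gamma}2(a^2-1)-\tfrac{1-\gamma}2(a^2+1-2a_+),$$

and $a^2+1-2a_+\ge(a-1)^2/2$.

Let $F(w_0,u)$ be the mean loss of a block on its binary examples, and let $\sigma=\operatorname{sign}(u)$, with $\operatorname{sign}(0)=1$. Apply (9), and then apply (11) at $a=w_0/T$ and at $a=|u_j|/t$. This gives

$$F(w_0,u)\ge F^*-\frac{(1+\gamma)\omega}{6}\Big(\frac{\|(w_0,u)\|^2}{T^2}-2\Big)+\frac{(1-\gamma)\omega}{12T^2}\|(w_0,u)-v_\sigma\|^2.$$

Average over the blocks, writing $\sigma^k$ for the sign vector of block $k$. The norm constraint makes the averaged middle term nonnegative. Hence

$$\frac1K\sum_kF(w^k)\ge F^*+\frac{(1-\gamma)\omega}{12T^2K}\sum_k\|w^k-v_{\sigma^k}\|^2.\tag{12}$$

*Rounding does not increase the risk.* We replace each block by the vertex of a codeword. The tests of one block have total probability $p/K$. There are three cases.

1. Suppose $\|w^k-v_{\sigma^k}\|>4$. Use a fixed codeword. The $k$th term in (12) contributes at least $\pi(1-\gamma)\omega/(49152K)\ge p/K$ to $R_\tau(w)$. This covers any increase in the loss on the tests of the block.

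2. Suppose $\|w^k-v_{\sigma^k}\|\le4$ and $\sigma^k\in A_0$. Again use a fixed codeword. By (10), the guard margin of $w^k$ is at most $-8+4=-4$. Rounding saves at least $1/(3K)\ge p/K$ on the guard.

3. Otherwise, $\sigma^k$ is within distance $1/16$ of a codeword, and we use that codeword. Consider a test on which it has loss 1. By (10), the margin of $w^k$ on this test is at most $T(1/16-1/8)+4=-12$. So $w^k$ also has loss 1 there, and no test loss increases.

After rounding, all guard losses are 0 and the mean binary loss is $F^*$. Together with (12), the three cases give $R_\tau(w)\ge R_\tau(w_{\theta(w)})$. The rounding map does not depend on $\tau$, so Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 2

We first prove a lower bound of $cB/\sqrt n$ for every $\alpha$ and every $d\ge2$. Take $I=\lfloor B^2/16\rfloor$ and $p=1$, and let $z_{i,\pm}$ have margin $\pm w_i/2$. Put $w_\theta=4\theta$ and $\theta(w)=\operatorname{sign}(w)$. The loss $\ell^{(\alpha)}$ is 1 at nonpositive margins and 0 at margin 2, so Lemma 3 applies. Since $n\ge B^2$, it gives the claim.

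Now let

$$m=\big\lfloor\min\{\log_2d,\ (n/B^2)^{2/(3+\alpha)}\}\big\rfloor\ge1.$$

Then $\mathcal E_\alpha(n,B,d)\asymp m^{(1-\alpha)/4}B/\sqrt n$. If $\alpha=1$ or $m<2^{16}$, the bound just proved suffices.

Otherwise, apply Proposition 1 with $\gamma=\alpha$, $\omega=t^{1+\alpha}/2$ and $\pi=1/3$. The equalities in (9) hold because $t\le1$. The inequality in (9) says that $1-\ell^{(\alpha)}(a)\le a_+^{1+\alpha}/2$. This is immediate outside $[1,2]$, and on $[1,2]$ it follows from $a^{1+\alpha}+(2-a)^{1+\alpha}\ge2$.

Here $p\ge c(1-\alpha)m^{-(1+\alpha)/2}$. The excess risk is therefore at least

$$c(1-\alpha)\min\big\{m^{-\frac{1+\alpha}2},\ m^{\frac{1-\alpha}4}B/\sqrt n\big\}.$$

By the choice of $m$, the minimum is the second term. ∎

**Remark 7 [Sketch of proof techniques.]** The tests adapt Feldman's maxima over codewords [8], which by themselves defeat only ERM. The binary examples and the guard force every learner to commit to a codeword. This turns the construction into a minimax lower bound.

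## C Proof of Theorem 3

Let $m=\lfloor\min\{\log_2d,\sqrt n/B\}\rfloor$ and $t=256/\sqrt m\le1$. Put

$$A=\frac{B^2m}{n}\asymp\min\Big\{\frac{B^2\ln d}n,\ \frac B{\sqrt n}\Big\}.$$

Consider the loss

$$\ell(a)=\big(1-\tfrac{t^2}2\big)\,\ell^{(1)}(a+3)+\tfrac{t^2}2\,\ell^{(1)}\big(\sqrt2a/t\big).$$

The two summands vary on the disjoint intervals $[-3,-1]$ and $[0,\sqrt2t]$. Each has slope at most 1 in absolute value and a 1-Lipschitz derivative. So $\ell$ satisfies Assumption 1 with $\alpha=1$. It equals 1 on $(-\infty,-4]$ and 0 on $[4,\infty)$, and $\ell(-t)=\ell(0)=t^2/2$.

The ratio $(1-\ell^{(1)}(a))/a$ is at most $1/2$ on $(0,1]\cup[2,\infty)$. On $[1,2]$ it equals $2-1/a-a/2$. Its maximum is therefore $2-\sqrt2$, attained at $a=\sqrt2$. It follows that (9) holds with $\gamma=0$ and $\omega=(\sqrt2-1)t^2$.

Apply Proposition 1 with $\pi=B^2m^2/(3n)\le1/3$. Then $p\asymp\pi\ell(0)\asymp A$ and $B\sqrt{pm/n}\asymp A$. Hence every learner has a distribution with

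$$R^*\le C_1A,\qquad \mathbb ER(\hat w)-R^*\ge c_1A,$$

for universal constants $c_1,C_1>0$. Consequently,

$$\mathbb ER(\hat w)\ge\Big(1+\frac{c_1}{2C_1}\Big)R^*+\frac{c_1}2A.$$

This proves the theorem. ∎
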